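\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Can Another Optimizer Cross the Globality Barrier?\\ Tight Memory and Noise Thresholds for the Cycle Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is global reasoning hard for Transformers, or only for the idealized algorithm used to analyze them? Abbe, Bengio, Lotfi, Sandon and Saremi proved that regular Transformers cannot weakly learn to tell one cycle from three when trained with noisy or rounded gradients computed on the population or on very large batches. We extend this barrier to stochastic training. On the same task, a position-equivariant learner with fresh samples needs $2^{\Omega(n)}$ of them in two cases: (i) it keeps at most $cn^2\log n$ bits between samples, whatever its optimizer, loss, batch size or scratchpad, and with no noise or clipping; (ii) it has any size, and its clipping radius $R$, noise level $\tau$ and batch size satisfy $B\ge CR/(\tau\sqrt n)$. Both thresholds are optimal up to constants among equivariant learners. We also prove a version for general targets on i.i.d.\ inputs, where the memory required is the input length times a quantitative form of the globality. Beyond both thresholds, a vanishing amount of label noise makes the cycle task hard for all efficient equivariant learners, assuming that learning parity with noise over $\F_3$ is hard.
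\end{abstract}

\section{Introduction}
Transformers can express many algorithms that they fail to learn from examples. Abbe et al.~\cite{glob} attribute this to the \emph{globality} of the target: the number of tokens that must be inspected, together with the token histogram, before anything is revealed about the label. They conjecture that efficient weak learning requires constant globality, and their main theorem confirms this on one task. We begin with that task.

\subsection{One cycle or three}
\begin{definition}[Three-cycle task]\label{def:task}
Identify the letters $a,b,c$ with $\F_3$. Draw $\sigma_1,\dots,\sigma_n\in S_3$ uniformly, subject to their product being even. The graph has vertex set $\F_3\times\mathbb Z_n$, and its $i$th layer consists of the three edges $(u,i-1)\to(\sigma_i(u),i)$. The input $X$ lists the edges layer by layer, with the tails in a fixed order, and ends with a fixed query. Each letter is a token, so only the $3n$ head letters vary. The label is $Y=1$ if the graph is a single cycle, and $Y=0$ if it consists of three cycles.
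\end{definition}

This is the distribution of \cite[Theorem 1]{glob}, in the form derived in its proof. Always answering $1$ gives accuracy $2/3$. Weak learning means accuracy $2/3+n^{-O(1)}$.

\subsection{Hardness beyond population gradients}
The theorem of \cite{glob} concerns clipped population gradients that are perturbed by noise or by random rounding. Mini-batches are allowed when their size is a sufficiently large polynomial in the other hyperparameters. The experiments of \cite{glob} use AdamW on batches of moderate size, and the scratchpad conjecture stated there concerns SGD on single samples.

The difference matters. Small batches let suitably built networks simulate any efficient learning algorithm \cite{AS,power}, including Gaussian elimination. Statistical query arguments therefore do not apply to them. We are led to ask:
\begin{center}
{\it (1) Does the barrier hold for small batches and arbitrary optimizers?}\\
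{\it (2) Which resources does a learner need in order to cross it?}
\end{center}

\subsection{Our contributions}
\begin{itemize}
\item We identify two resources that the three-cycle task requires (Theorem~\ref{thm:cycle}).
\begin{itemize}
\item Memory: every one-pass equivariant learner needs $\Omega(n^2\log n)$ bits or exponentially many samples. No assumption is made on the update rule.
\item Signal: a model of any size trained on noisy gradients needs $R/(B\tau)=\Omega(\sqrt n)$ or exponentially many samples. This contains the Gaussian-noise form of \cite[Theorems 1 and 2]{glob}, and it reaches batch size one when $R/\tau\le c\sqrt n$.
\end{itemize}
Both bounds are tight (Proposition~\ref{prop:tight}).
\item We extend the two bounds to general targets on i.i.d.\ inputs (Theorem~\ref{thm:general}). For such inputs this proves the negative side of the globality conjecture for noisy SGD with $R/(B\tau)\le n^{1/2-\Omega(1)}$.
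\item We give a conditional bound, with vanishing label noise, for efficient learners that exceed both thresholds (Theorem~\ref{thm:lpn}).
\end{itemize}

\section{Results on the globality barrier for stochastic training}
{\bf Prior literature.} Lower bounds from the symmetry of a training algorithm go back to Ng \cite{ng}, and were developed for noisy gradient descent in \cite{AS,AB}. After \cite{glob}, statistical query bounds were obtained for compositions of permutations \cite{wang} and for semiautomata \cite{semi}. These do not cover learners that use individual samples. For SGD itself, \cite{AB} gives a cryptographic bound for fully connected networks with noisy labels, and \cite{BS} treats multi-index models. Our memory bounds build on the time-space bounds of \cite{raz,GRT}. Appendix~\ref{app:lit} specifies what we take from these and other works.

\subsection{Defining the learners}
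A learner receives $N$ independent training samples and a test input, and predicts the test label. It may consult a random seed of any size at all times. Its accuracy is the probability of a correct prediction, over the samples and the seed. Logarithms are in base $2$, and mutual information is in nats.

\begin{definition}\label{def:learner}
A learner is
\begin{enumerate}
\item \emph{equivariant} if applying one permutation of the positions to all training and test inputs does not change the law of its prediction;
\item \emph{$M$-bit} if it reads the samples once, in order, and keeps a state in $\{0,1\}^M$. The next state is any function of the state, the current sample, the time and the seed. The prediction is any function of the last state, the test input and the seed;
\item \emph{$\nu$-noisy} if it accesses the training samples only as follows. At each step it uses its seed and earlier observations to choose a vector-valued map $g$ with $\|g\|_2\le R$. For a fresh batch $\omega_1,\dots,\omega_B$ it then observes
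\[
\frac1B\sum_{j=1}^B g(\omega_j)+\xi,\qquad \xi\sim\mathcal N(0,\tau^2I),\qquad\text{where }\ \frac{R}{B\tau}\le\nu .
\]
Its memory and the dimension of $g$ are unrestricted.
\end{enumerate}
\end{definition}

\begin{remark}
The regular Transformers of \cite{glob} have bidirectional attention and i.i.d.\ Gaussian weights and positional embeddings. Permuting the input has the same effect as permuting the rows of the positional table, which preserves the law of the initialization. Training is thus equivariant whenever the optimizer and the arithmetic treat these rows alike, as SGD, momentum and AdamW do. An unsupervised scratchpad does not affect this. We take the output to be pooled or read from an appended token. For the three-cycle task we only permute head letters, so it may also be read from the query.

A model with $P$ parameters of $b$ bits, a gradient accumulator and Adam's moment estimates is an $O(Pb)$-bit learner at every batch size. Activations and scratchpad tokens do not count towards $M$. Any optimizer applied to clipped gradients with Gaussian noise is a noisy learner, and clipping each coordinate at $C$ gives $R=C\sqrt P$.
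\end{remark}

\subsection{The cycle task requires memory and signal: formal results}
\begin{theorem}\label{thm:cycle}
Consider an equivariant learner for the three-cycle task that uses $N\le2^{n/50}$ samples. Suppose that either
\begin{enumerate}
\item[(a)] it is $M$-bit with $M\le\frac1{150}n^2\log n$, or
\item[(b)] it is $\nu$-noisy with $\nu^2\le n/20$.
\end{enumerate}
Then its accuracy is at most $2/3+O(2^{-n/50})$.
\end{theorem}
The proof is in Appendix~\ref{app:cycle}.

\begin{remark}
(1) A standard Transformer of width $d$ and depth $D$ on this task has $O(nd+Dd^2)$ parameters. Part (a) therefore covers, for instance, width $n^{0.9}$, depth $n^{0.1}$ and logarithmic precision, under noiseless SGD or Adam.

(2) Part (b) also covers noisy population gradients. Replacing the population by a fresh batch of size $B$ changes each observation by at most $R/(2\tau\sqrt B)$ in total variation. If $R$, $1/\tau$ and the number of steps are polynomial, the choice $B=\lfloor2^{n/100}\rfloor$ recovers the Gaussian-noise form of \cite[Theorems 1 and 2]{glob}. The random-rounding form is covered only in the size range of part (a).
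\end{remark}

Neither threshold can be raised by more than a constant factor.

\begin{proposition}\label{prop:tight}
There is an equivariant $O(n^2\log n)$-bit learner with accuracy at least $0.9$ that uses $O(n\log n)$ samples. There is also a constant $C$ such that, whenever $B$ is polynomial and $R^2/(B\tau)^2\ge Cn$, some equivariant noisy learner with these parameters has accuracy at least $0.9$ using polynomially many samples.
\end{proposition}
These learners, given in Appendix~\ref{app:tight}, use exhaustive search and are not Transformers. The first runs in polynomial time if $\mathsf P=\mathsf{NP}$. An unconditional extension of Theorem~\ref{thm:cycle} to all efficient equivariant learners would thus prove $\mathsf P\ne\mathsf{NP}$.

\subsection{General targets of high globality}
Fix a distribution $\mu$ of full support on an alphabet of $q$ letters, and fix $p_0\in(0,1/2]$. Let $X\sim\mu^{\otimes n}$, and let $Y$ be a binary label whose values both have probability at least $p_0$. Write $p_*$ for the larger of these two probabilities and $\hat P_X$ for the histogram of $X$. Define
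\[
\mathcal I_k=\sum_{|S|<k}q^{|S|}\,I(X[S],\hat P_X;Y).
\]
The globality of \cite{glob} is the least $|S|$ for which this mutual information is at least inverse polynomial. Accordingly, we say that the globality is \emph{non-constant} if $\mathcal I_k=n^{-\omega(1)}$ for every fixed $k$.

\begin{theorem}\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that the globality is non-constant, and fix $\kappa\in(0,1)$. Every equivariant $\nu$-noisy learner with $\nu^2\le n^{1-\kappa}$ and polynomially many samples has accuracy at most $p_*+n^{-\omega(1)}$.
\item[(ii)] There are $c,C>0$, depending only on $\mu$ and $p_0$, such that the following holds for large $n$. Suppose that $C\log n\le k\le n$ and $\mathcal I_k\le2^{-k}$. Every equivariant learner that uses at most $2^{ck}$ samples, and is either $cnk$-bit or $\sqrt{cn}$-noisy, has accuracy at most $p_*+2^{-ck}$.
\end{enumerate}
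\end{theorem}
The proof is in Appendix~\ref{app:general}. Part (ii) says that noiseless one-pass training needs $\Omega(k)$ bits of state per input position, unless it uses $2^{\Omega(k)}$ samples.

\subsection{Learners beyond both thresholds}
Learning parity with noise (LPN) over $\F_3$, at rate $\eta(k)\le1/2$, is the following problem. A secret $z\in\F_3^k$ is uniform. A sample is $(\mathbf a,\langle\mathbf a,z\rangle+e)$, where $\mathbf a$ is uniform, and $e$ is uniform with probability $\eta(k)$ and zero otherwise. The problem is \emph{hard} if polynomial-size circuits distinguish polynomially many samples from uniform pairs only with advantage $k^{-\omega(1)}$. Hardness at rate $k^{-\delta}$, for a fixed $\delta\in(0,1)$, is a common cryptographic assumption.

\begin{theorem}\label{thm:lpn}
Assume that LPN over $\F_3$ is hard at rate $\eta$. In the three-cycle task, redraw each training label from its marginal with probability $\eta(\lfloor\sqrt{n-1}\rfloor)$. Then every equivariant learner computable by polynomial-size randomized circuits has accuracy at most $2/3+n^{-\omega(1)}$ on clean test labels.
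\end{theorem}
Here the learner may store its samples and reuse them freely. The proof is in Appendix~\ref{app:lpn}.

\section{Conclusion}
The barrier on the three-cycle task does not depend on population gradients. It holds for every one-pass optimizer up to $\Theta(n^2\log n)$ bits of state, and for every model size up to $R/(B\tau)=\Theta(\sqrt n)$. These are the points at which equivariance stops being an information-theoretic obstruction.

Some cases remain open. Theorems~\ref{thm:cycle} and~\ref{thm:general} require fresh samples. Above both thresholds we need label noise as well as a computational assumption. Finally, like the theorem of \cite{glob}, our results do not apply to causal masking of the input, which breaks equivariance.

\appendix
\section{Further related literature}\label{app:lit}
\paragraph{Memory.} The mixing property below is a version of the extractor property of Garg, Raz and Tal \cite{GRT}; see also \cite{BOY}. The stopping rules and the potential in Lemma~\ref{lem:memory} are due to \cite{raz,GRT}. We give the proof because the theorem of \cite{GRT} is stated for balanced sign matrices, whereas our labels are unbalanced and may be random. That paper also derives extractors from near-orthogonality, and proves an $\Omega(nk)$ memory bound for unknown $k$-sparse parities. Theorem~\ref{thm:general}(ii) obtains a bound of this form from the globality of an arbitrary target.

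\paragraph{Noise and cryptography.} Replacing one sample at a time, as in Lemma~\ref{lem:noise}, follows an idea that Cheu and Ullman \cite{CU} used for pan-private algorithms. Hiding an LPN secret in a symmetry of the learner, as in Theorem~\ref{thm:lpn}, is an idea of \cite{AB}.

\paragraph{Orbits.} The main new ingredients are the correlation estimates in Lemmas~\ref{lem:orders} and~\ref{lem:pair}. The proof in \cite{glob} reorders layers by disjoint adjacent swaps. This gives at most $2^{n/2}$ targets, which can be learned with $O(n^2)$ bits, so the tight bound requires a much larger part of the orbit. We measure the distance between orders by breakpoints, a standard notion in the study of genome rearrangements. Lemma~\ref{lem:pair} is an elementary use of the tensor structure behind Schur--Weyl duality.

\section{Two lower bounds from one mixing property}
An equivariant learner has the same accuracy on all position-permuted copies of a task. It therefore suffices to bound the accuracy of an arbitrary learner on a random copy.

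Let $\theta$ be uniform on a finite set $\Theta$. Let $Q$ be a law on samples $\omega=(x,y)$ under which $x$ and $y$ are independent, and let $p_*$ be its larger label probability. The training and test samples come from
\[
P_\theta=(1+h_\theta)Q,\qquad 0\le1+h_\theta\le H,\qquad H\ge2 .
\]
Accuracies in this appendix are averaged over $\theta$, and $\E w$ stands for $\E_\theta w(\theta)$.

\begin{definition}
Let $\eps\le1/8$ and $L\ge(2H/\eps)^2$. A function $w:\Theta\to[0,\infty)$ is \emph{flat} if $\max w\le L\,\E w$. A sample $\omega$ is \emph{bad} for $w$ if $|\E_\theta[w(\theta)h_\theta(\omega)]|>\eps\,\E w$. The family is \emph{$(K,L,\eps)$-mixing} if, for every flat $w$, the bad samples have $Q$-probability at most $2^{-K}$.
\end{definition}

\begin{lemma}\label{lem:memory}
Let the family be $(K,L,\eps)$-mixing, and put
\[
A=\frac{\eps\sqrt L}{2H},\qquad r=\Big\lfloor\frac{K}{2\log(2H)}\Big\rfloor,\qquad \lambda=8r\eps+2^{1-K/2}.
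\]
If $r\ge1$ and $(N+1)\lambda\le1$, every $M$-bit learner has accuracy at most
\[
p_*+(N+2)(\eps+H2^{-K})+3(N+1)^2\,2^MA^{-r}.
\]
\end{lemma}

\begin{proof}
Fix the seed, treat the test sample as sample $N+1$, and regard states at different times $0,\dots,N$ as distinct.

\emph{Stopping the learner.} We define stopping rules by induction on time. Let $P(v)$ be the probability of reaching state $v$ without having stopped. When $P(v)>0$, let $p_v$ be the density of $\theta$ given this event, so that $\E p_v=1$. Put $\bar p_v=p_v\mathbf 1\{p_v\le A/\eps\}$. We stop at $v$ if
\begin{enumerate}
\item $\E p_v^2>A$, in which case $v$ is called \emph{informed}; or
\item $p_v(\theta)>A/\eps$; or
\item the next sample is bad for $\bar p_v$.
\end{enumerate}
Let $v$ be uninformed. By Markov's inequality, rule 2 applies with conditional probability at most $\eps$. Hence $\E\bar p_v\ge1-\eps$. Since $\bar p_v\le\sqrt L/(2H)$, the function $\bar p_v$ is flat, and rule 3 applies with conditional probability at most $H2^{-K}$.

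For $\omega$ not bad for $\bar p_v$, the conditional probability of continuing with sample $\omega$ is $Q(\omega)c_{v,\omega}$, where
\[
c_{v,\omega}=\E_\theta[\bar p_v(\theta)(1+h_\theta(\omega))]\in[1-2\eps,1+\eps].
\]
The density of $\theta$ then becomes $p_{v,\omega}=\bar p_v(1+h_\theta(\omega))/c_{v,\omega}\le\sqrt L$. The density at any noninitial state is a mixture of such densities. Thus $p_v\le\sqrt L$ at every state, informed or not.

\emph{Informed states are unlikely.} Fix an informed state $u$ and define
\[
\Phi_t=\sum_{v\text{ at time }t}P(v)\,(\E[p_vp_u])^r,\qquad \Phi_0=1 .
\]
By convexity,
\[
\Phi_{t+1}\le\sum_vP(v)\sum_\omega Q(\omega)c_{v,\omega}(\E[p_{v,\omega}p_u])^r,
\]
where the sums run over uninformed $v$ at time $t$ and over $\omega$ not bad for $\bar p_v$. The weights $Q(\omega)c_{v,\omega}$ sum to at most one.

Fix $v$ and put $w=\bar p_vp_u$. Then $w\le L/(2H)$, $\E w\le\E[p_vp_u]$, and $\E[p_{v,\omega}p_u]\le2H\,\E w$ for every $\omega$. If $\E w<1/(2H)$, the inner sum is therefore at most $1$. Otherwise $w$ is flat. For $\omega$ not bad for $w$ we have
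\[
\E[p_{v,\omega}p_u]\le\frac{1+\eps}{1-2\eps}\,\E w\le(1+4\eps)\,\E w,
\]
and the remaining samples have total weight at most $2^{1-K}$. In this case the inner sum is at most
\[
\big((1+4\eps)^r+2^{1-K}(2H)^r\big)(\E w)^r\le(1+\lambda)(\E[p_vp_u])^r .
\]
It follows that $\Phi_{t+1}\le(1+\lambda)\Phi_t+1$, so $\Phi_t\le3(N+1)$ for $t\le N$. At the time of $u$ we have $\Phi_t\ge P(u)A^r$. Summing over at most $(N+1)2^M$ states, rule 1 applies with probability at most $3(N+1)^22^MA^{-r}$.

\emph{The prediction.} Given a final state $v$, the probability of not stopping and predicting correctly is at most $(1+\eps)Q(\text{correct})\le p_*+\eps$. Adding the probabilities of stopping proves the lemma.
\end{proof}

\begin{lemma}\label{lem:noise}
If the family is $(K,L,\eps)$-mixing, every $\nu$-noisy learner has accuracy at most
\[
p_*+(N+1)\big(\eps+H2^{-K/2}e^{\nu^2/2}\big).
\]
\end{lemma}

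\begin{proof}
Let $w:\Theta\to[0,1]$ and $F_w(\omega)=\E_\theta[w(\theta)h_\theta(\omega)]$. We have $|F_w|\le H$ everywhere, and $|F_w|\le\eps$ outside a set of $Q$-probability $2^{-K}$. Indeed, either $w$ is flat, or $\E w<1/L$ and $|F_w|\le H/L\le\eps$.

Fix a map $g$. Let $D_\theta$ be the total variation distance between the laws of $g(\omega)/B+\xi$ under $\omega\sim P_\theta$ and under $\omega\sim Q$. Let $\varphi$ be the density of $\xi$, and put $\ell_o(\omega)=\varphi(o-g(\omega)/B)/\varphi(o)$. For every $\omega$,
\[
\int\varphi(o)\ell_o(\omega)\,do=1,\qquad \int\varphi(o)\ell_o(\omega)^2\,do=e^{\|g(\omega)\|^2/(B\tau)^2}\le e^{\nu^2}.
\]
The two densities differ at $o$ by $\varphi(o)\E_Q[h_\theta\ell_o]$. Let $w_o(\theta)$ indicate that this difference is positive. By Cauchy--Schwarz,
\begin{align*}
\E_\theta D_\theta&=\int\varphi(o)\,\E_Q[F_{w_o}\ell_o]\,do\\
&\le\eps+H2^{-K/2}\int\varphi(o)(\E_Q\ell_o^2)^{1/2}do
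\ \le\ \eps+H2^{-K/2}e^{\nu^2/2}.
\end{align*}

Now consider the experiment in which the first $j$ training samples come from $Q$ and all other samples come from $P_\theta$. Compare experiments $j-1$ and $j$. The history before the batch containing sample $j$ has the same law in both, is independent of $\theta$, and determines $g$. Given this history and $\theta$, the rest of either experiment is the same randomized function of $g(\omega_j)/B+\xi$. The two accuracies therefore differ by at most the bound on $\E_\theta D_\theta$.

In experiment $N$ the trained learner is independent of $\theta$. Its accuracy is $\E_Q[(1+F_1)\mathbf 1\{\text{correct}\}]\le p_*+\eps+H2^{-K}$. Summing the $N$ differences completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}
We show that reordering the layers gives a mixing family with $\log L=\Omega(n\log n)$. Write
\[
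\sigma_i(u)=(-1)^{s_i}u+t_i,\qquad s_i\in\F_2,\quad t_i\in\F_3 .
\]
The variables $s_1,\dots,s_{n-1},t_1,\dots,t_n$ are independent and uniform, and $\sum_is_i=0$. The composition $\sigma_n\circ\dots\circ\sigma_1$ is the translation by
\begin{equation}\label{eq:Z}
Z(X)=\sum_{i=1}^nt_i(-1)^{s_1+\dots+s_i},
\end{equation}
and $Y=\mathbf 1\{Z\ne0\}$.

Put $m=n-1$, and let $\Theta$ be the set of orders of the first $m$ layers. Let $Z_\theta$ be the value of \eqref{eq:Z} when these layers are read in the order $\theta$ and layer $n$ stays last. Let $P_\theta$ be the law of $(X,\mathbf 1\{Z_\theta\ne0\})$. The law of $X$ is invariant under permutations of the layers. Each $P_\theta$ is thus obtained from the original task by permuting the positions of the head letters.

Under $Q$, let $X$ keep its law and let $Y$ be an independent Bernoulli$(2/3)$ variable. With $\zeta=e^{2\pi\mathrm i/3}$, we have $H=3$ and
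\[
h_\theta(X,0)=\zeta^{Z_\theta}+\zeta^{-Z_\theta},\qquad h_\theta(X,1)=-\tfrac12h_\theta(X,0).
\]
For two orders $\theta,\theta'$, call a layer $i\le m$ a \emph{breakpoint} if its immediate predecessors in the two orders differ. The first layer of an order has predecessor $0$.

\begin{lemma}\label{lem:orders}
If $\theta,\theta'$ have $D$ breakpoints, then $0\le\E_Q[h_\theta h_{\theta'}]\le2^{-D/2}$. For each $\theta$, the fraction of orders $\theta'$ with $D\le m/2$ is at most
\[
\beta:=\frac{2^m(\lfloor m/2\rfloor+1)!}{m!}=2^{-(1/2-o(1))n\log n}.
\]
\end{lemma}

\begin{proof}
Relabel the layers so that $\theta$ is the natural order. Let $y_i$ and $y_i'$ be the sums of the $s_j$ up to and including layer $i$ in the orders $\theta$ and $\theta'$, with $y_0=y_0'=0$.

Averaging over $t_n$ gives $\E\zeta^{Z_\theta+Z_{\theta'}}=0$. Averaging over $t_1,\dots,t_m$ shows that $\E\zeta^{Z_\theta-Z_{\theta'}}$ is the probability that $y_i=y_i'$ for all $i\le m$. Since $\frac13+\frac23\cdot\frac14=\frac12$, we obtain
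\[
\E_Q[h_\theta h_{\theta'}]=\Pr[y_i=y_i'\text{ for all }i\le m].
\]
Let $\mathrm{pr}(i)$ be the predecessor of $i$ in $\theta'$. We have $y_i=y_{i-1}+s_i$ and $y_i'=y'_{\mathrm{pr}(i)}+s_i$. The event above therefore forces $y_{i-1}=y_{\mathrm{pr}(i)}$ for all $i$.

Form a multigraph on $\{0,\dots,m\}$ with an edge $\{i-1,\mathrm{pr}(i)\}$ for each breakpoint $i$. It has no loops. Its degrees are at most two, since $i\mapsto i-1$ and $i\mapsto\mathrm{pr}(i)$ are injective. A component with $e\ge1$ edges thus has $v\ge\max(e,2)$ vertices, so $v-1\ge e/2$. The bits $y_1,\dots,y_m$ are independent and uniform. Hence $y$ is constant on every component with probability $2^{-\sum(v-1)}\le2^{-D/2}$.

For the count, there are at most $2^m$ possible sets of breakpoints. A set of size $D$ cuts $1,\dots,m$ into at most $D+1$ intervals, each of which appears unbroken in $\theta'$. At most $(D+1)!$ orders are compatible with it.
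\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
We may assume that $n$ is large. Set $L=2^{-m/4}/\beta$, $\eps=2^{-n/25}$ and $K=n/6$. If $w$ is flat and $\E w=1$, Lemma~\ref{lem:orders} gives
\[
\E_Q\big(\E_\theta[w(\theta)h_\theta]\big)^2=\E_{\theta,\theta'}\big[w(\theta)w(\theta')\E_Q[h_\theta h_{\theta'}]\big]\le2^{-m/4}+L\beta=2^{1-m/4}.
\]
By Markov's inequality, the bad samples have probability at most $2^{1-m/4}\eps^{-2}\le2^{-K}$. The family is therefore $(K,L,\eps)$-mixing.

For (a), apply Lemma~\ref{lem:memory}. Here $r=\lfloor n/(12\log6)\rfloor\ge n/32$ and $\log A=(1/4-o(1))n\log n$. Also $(N+1)\lambda=O(n2^{-n/50})\le1$. Thus
\[
2^MA^{-r}\le2^{(1/150-1/128+o(1))n^2\log n},
\]
and the accuracy is at most $2/3+O((N+1)\eps)+2^{-\Omega(n^2\log n)}$.

For (b), we have $2^{-K/2}e^{\nu^2/2}\le2^{-n/12}e^{n/40}\le\eps$. Lemma~\ref{lem:noise} bounds the accuracy by $2/3+4(N+1)\eps$. In both cases $(N+1)\eps=O(2^{-n/50})$.
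\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
Both learners draw one uniformly random permutation of the positions and apply it to every input. This makes them equivariant. They then describe a sample by its label and its $6n+3$ letters, read from left to right. A description has $m=O(n)$ bits.

The label is given by one of $(6n+3)!$ hypotheses, each of which rearranges the letters and evaluates $\mathbf 1\{Z\ne0\}$, returning $1$ on malformed words. The probability that some hypothesis of error above $0.01$ agrees with $N$ samples is at most $(6n+3)!\,0.99^N$. This is below $0.01$ for some $N=O(n\log n)$. The first learner stores $N$ descriptions and uses a consistent hypothesis. Finding one is an $\mathsf{NP}$ search problem.

The second learner recovers the descriptions from its observations and then does the same. Round $N$ up to a multiple of $B$. Assign to the $2^m$ descriptions unit vectors at mutual distance at least $1$; such vectors exist in dimension $O(n)$. Hash the descriptions at random into $100N^2$ blocks of coordinates. Let $g(\omega)$ be $R$ times the vector of $\omega$, placed in its block. With probability at least $0.99$, no two training samples share a block.

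In that case each block of each observation is one of $2^m+1$ points, plus Gaussian noise. These points are at mutual distance at least $R/B$. Decoding to the nearest point fails with probability at most $2^me^{-R^2/(8B^2\tau^2)}$, which is at most $2^{-n}$ for large $C$. A union bound over the polynomially many blocks finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
A second moment under $Q$ is not enough here, since we need $K$ to be much larger than $k$. We instead bound the correlation of the target with itself at two fixed inputs.

Let $f$ be a function on words with $|f|\le1$. For a histogram $\alpha$, define
\[
d_\alpha=\sum_{|S|<k}q^{|S|}\,\E\Big[\big(\E[f(X)\mid X[S],\hat P_X]\big)^2\,\Big|\,\hat P_X=\alpha\Big].
\]
This involves only the uniform law on the words with histogram $\alpha$. For words $x,x'$, let $\rho$ be the empirical law of the pairs $(x_l,x_l')$, with marginals $\alpha,\alpha'$. Put
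\[
\chi^2(x,x')=\sum_{u,v}\frac{\rho(u,v)^2}{\alpha(u)\alpha'(v)}-1,
\]
where the sum runs over the supports of the marginals.

\begin{lemma}\label{lem:pair}
Let $1\le k<n$ and $\gamma\ge k/(n-k)$. If $\chi^2(x,x')\le\gamma$ and $\pi$ is a uniform permutation of the positions, then
\[
|\E_\pi f(\pi x)f(\pi x')|\le(n+1)^{q^2}\big(\gamma^{k/2}+\sqrt{d_\alpha d_{\alpha'}}\big).
\]
\end{lemma}

\begin{proof}
Let $(X,X')\sim\rho^{\otimes n}$, and let $\mathcal E$ be the event that their joint empirical law is $\rho$. Given $\mathcal E$, the pair is distributed as $(\pi x,\pi x')$. The method of types gives $\Pr(\mathcal E)\ge(n+1)^{-q^2}$ \cite[Theorem 11.1.4]{CT}.

Let $f_\alpha=f\mathbf 1\{\hat P=\alpha\}$. For a real $q\times q$ array $\phi$, put
\[
J(\phi)=\E\Big[f_\alpha(X)f_{\alpha'}(X')\prod_{l=1}^ne^{\mathrm i\phi(X_l,X_l')}\Big].
\]
Averaging $e^{-\mathrm in\langle\phi,\rho\rangle}J(\phi)$ over uniform $\phi\in[0,2\pi)^{q\times q}$ gives $\E[f(X)f(X')\mathbf 1_{\mathcal E}]$. It therefore suffices to prove $|J(\phi)|\le\gamma^{k/2}+\sqrt{d_\alpha d_{\alpha'}}$ for every $\phi$.

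Take a singular value decomposition of the one-coordinate form on $L^2(\alpha)\times L^2(\alpha')$:
\[
\E_{(U,V)\sim\rho}\big[F(U)G(V)e^{\mathrm i\phi(U,V)}\big]=\sum_j\varsigma_j\langle F,u_j\rangle\langle G,v_j\rangle,\qquad \varsigma_1\ge\varsigma_2\ge\dots\ge0 .
\]
The systems $(u_j)$ and $(v_j)$ are orthonormal and have at most $q$ elements. Cauchy--Schwarz gives $\varsigma_1\le1$. The squared Hilbert--Schmidt norm does not depend on $\phi$, and equals $\sum_j\varsigma_j^2=1+\chi^2(x,x')$. Writing $\varsigma_1^2=1-z$, we get $\varsigma_2^2\le\gamma+z$. Hence
\begin{equation}\label{eq:sv}
\varsigma_1^{2(n-k)}\varsigma_2^{2k}\le(1-z)^{n-k}(\gamma+z)^k\le\gamma^ke^{-(n-k)z+kz/\gamma}\le\gamma^k .
\end{equation}

Taking tensor powers gives
\[
J(\phi)=\sum_{\mathbf j}\Big(\prod_l\varsigma_{j_l}\Big)\langle f_\alpha,u_{\mathbf j}\rangle\langle f_{\alpha'},v_{\mathbf j}\rangle,\qquad u_{\mathbf j}(x)=\prod_lu_{j_l}(x_l),
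\]
with $v_{\mathbf j}$ defined likewise. Let $S(\mathbf j)=\{l:j_l\ne1\}$. By \eqref{eq:sv} and the inequalities of Cauchy--Schwarz and Bessel, the terms with $|S(\mathbf j)|\ge k$ contribute at most $\gamma^{k/2}$.

If $S(\mathbf j)=S$, then $u_{\mathbf j}$ has unit norm and depends only on $x[S]$ and the histogram of $x$. Thus $|\langle f_\alpha,u_{\mathbf j}\rangle|^2$ is at most the conditional expectation indexed by $S$ in the definition of $d_\alpha$. At most $q^{|S|}$ indices $\mathbf j$ have $S(\mathbf j)=S$. The same holds for $\alpha'$. By Cauchy--Schwarz, the terms with $|S(\mathbf j)|<k$ contribute at most $\sqrt{d_\alpha d_{\alpha'}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $k$ and $\gamma$ with $k/(n-k)\le\gamma\le1$. Put $p=\Pr(Y=1)$, $f(x)=\Pr(Y=1\mid X=x)-p$ and $\delta=\sqrt{\mathcal I_k}$.

\emph{Removing easy histograms.} Pinsker's inequality gives $\E d_{\hat P_X}\le\mathcal I_k$. The histograms with $d_\alpha>\delta$ thus have probability at most $\delta$. Set $f$ to zero on them, and draw labels with $\Pr(Y=1\mid x)=p+f(x)$. This changes the accuracy by at most $(N+1)\delta$, and now $d_\alpha\le\delta$ for every $\alpha$.

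Let $Q=\mu^{\otimes n}\otimes\mathrm{Bernoulli}(p)$. For $\pi\in\Theta=S_n$, let $P_\pi$ have input law $\mu^{\otimes n}$ and $\Pr(Y=1\mid x)=p+f(\pi x)$. These are permuted copies of the modified task, and we may take $H=1/p_0$.

\emph{Mixing.} Let $X,X'\sim\mu^{\otimes n}$ be independent. If every entry of their joint empirical law is within $c_0\sqrt\gamma$ of $\mu\otimes\mu$, for a small $c_0=c_0(\mu)$, then $\chi^2(X,X')\le\gamma$. By Hoeffding's inequality, there is $c_1=c_1(\mu)\in(0,1)$ such that
\[
\Pr[\chi^2(X,X')>\gamma]\le2q^2\,16^{-K},\qquad K:=c_1\gamma n .
\]
Let $g\le2^{K+1}$ be a probability density with respect to $Q$, and put $G(x)=g(x,1)-g(x,0)$. Then $|G|\le2^{K+1}$, $\E|G(X)|\le H$ and $\E_Q[h_\pi g]=\E[f(\pi X)G(X)]$. Lemma~\ref{lem:pair} yields
\begin{align*}
\E_\pi(\E_Q[h_\pi g])^2&=\E_{X,X'}\big[G(X)G(X')\,\E_\pi f(\pi X)f(\pi X')\big]\\
&\le H^2(n+1)^{q^2}(\gamma^{k/2}+\delta)+8q^24^{-K}=:\Delta .
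\end{align*}
We claim that the family is $(K,\eps^{-4},\eps)$-mixing whenever $\Delta^{1/6}\le\eps\le\min(1/8,1/(2H))$. Otherwise there is a flat $w$ with $\E w=1$, and a set of $Q$-probability above $2^{-K-1}$ on which $\E_\pi[w(\pi)h_\pi]$ has constant sign and absolute value above $\eps$. Let $g$ be the normalized indicator of this set. Since $\E w^2\le\eps^{-4}$, Cauchy--Schwarz gives
\[
\eps<\big|\E_\pi\big[w(\pi)\E_Q[h_\pi g]\big]\big|\le\sqrt{\eps^{-4}\Delta}\le\eps,
\]
a contradiction.

\emph{Part (i).} Take $\gamma=n^{-\kappa/2}$ and a large constant $k$. Then $\delta=n^{-\omega(1)}$, $\Delta=O(n^{q^2-\kappa k/4})$, and $K=c_1n^{1-\kappa/2}$ is of larger order than $\nu^2$. Lemma~\ref{lem:noise} bounds the accuracy by
\[
p_*+O\big((N+1)\,n^{(q^2-\kappa k/4)/6}\big).
\]
Since $N$ is polynomial and $k$ is arbitrary, the claim follows.

\emph{Part (ii).} Apply the construction with $\lfloor k/3\rfloor$ in place of $k$, and with $\gamma=1/2$. Then $\delta\le2^{-k/2}$ and $K=c_1n/2$. There is $c_2\in(0,1/2)$, depending only on $\mu$ and $p_0$, such that $\eps=2^{-c_2k}$ is admissible once $C$ is large.

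In Lemma~\ref{lem:memory} we then have $r=\Theta(n)$ and $A=1/(2H\eps)\ge2^{c_2k/2}$, so $A^r=2^{\Omega(nk)}$. Since $r\le n\le2^{k/C}$, the condition $(N+1)\lambda\le1$ holds for $N\le2^{ck}$ when $c$ is small and $C$ is large. For small $c$, the conditions $M\le cnk$ and $\nu^2\le cn$ give, respectively,
\[
2^MA^{-r}=2^{-\Omega(nk)}\qquad\text{and}\qquad 2^{-K/2}e^{\nu^2/2}=2^{-\Omega(n)}.
\]
Lemmas~\ref{lem:memory} and~\ref{lem:noise} now bound the accuracy by $p_*+(N+1)2^{-\Omega(k)}$, with an implied constant that does not deteriorate as $c$ decreases. Taking $c$ small enough proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lpn}}\label{app:lpn}
Let $k=\lfloor\sqrt{n-1}\rfloor$ and $\eta=\eta(k)$. Choose disjoint sets $G_1,\dots,G_k\subseteq\{2,\dots,n\}$ of $k$ layers each. For $z\in\F_3^k$, let $\pi_z$ rotate the three head letters of every layer in $G_j$ by $z_j$ places. This replaces $\sigma_i(u)$ by $\sigma_i(u+z_j)$ and preserves the law of $X$. By \eqref{eq:Z},
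\[
Z(\pi_zX)=Z(X)+\langle\mathbf a(X),z\rangle,\qquad \mathbf a(X)_j=\sum_{i\in G_j}(-1)^{s_1+\dots+s_{i-1}} .
\]
The signs in these sums are independent and uniform. A sum of $k$ such signs has nontrivial Fourier coefficients of modulus $2^{-k}$ on $\F_3$. Hence $\mathbf a(X)$ is within $k2^{-k}$ of uniform in total variation.

Given a challenge pair $(\mathbf a,y)$, sample $X$ conditionally on $\mathbf a(X)=\mathbf a$, by rejection within each $G_j$. Give it the label $Y'=\mathbf 1\{Z(X)+y\ne0\}$. For an LPN pair, this is, up to negligible error, a sample of the task permuted by $\pi_z$, with its label redrawn with probability $\eta$. For a uniform pair, $Y'$ is Bernoulli$(2/3)$ and independent of $X$.

Train the learner on $N$ such samples, and let $\hat Y\in\{0,1\}$ be its prediction on one more. Accept with probability $\frac23+\hat Y(Y'-\frac23)$. Uniform pairs are accepted with probability $2/3$. By equivariance, LPN pairs are accepted with probability
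\[
\tfrac23+(1-\eta)\,\E[\hat Y(Y-\tfrac23)]
\]
up to negligible error, where the expectation refers to the original task with a clean test label $Y$. Hardness of LPN makes this expectation negligible; the distinguishing circuit for dimension $k$ may use the worst corresponding $n$. Finally,
\[
\Pr(\hat Y=Y)=\tfrac13+\tfrac13\E\hat Y+2\,\E[\hat Y(Y-\tfrac23)]\le\tfrac23+n^{-\omega(1)}.\qquad\qed
\]

\end{document}
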